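# Asymptotic Log-Det Sum-of-Ranks Minimization Can Diverge for Almost Every Low Rank Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine sum-of-ranks minimization (ASRM) asks for a tensor in an affine space for which the ranks of a family $\mathcal K$ of matricizations have the least sum. Krämer showed that global minimizers of the associated log-det function tend to solutions of ASRM as the regularization parameter $\gamma$ vanishes, provided that they converge. We show that this assumption cannot be dropped even for generic, uniquely recoverable tensors. For every hierarchical family whose tree is not a star, and for sufficiently large uniform rank and mode size, we construct an operator under which almost every tensor of that rank is the unique solution of ASRM, while all log-det minimizers tend to infinity. For stars with uniform rank and mode size, which include the matrix and Tucker formats, no such operator exists. For every tree, every admissible rank vector and large equal mode sizes, we determine up to an additive constant $2$ how far the limiting log-det value can fall below the sum of ranks under unique recoverability. For balanced binary trees of order $d=16,32,\ldots$, divergence occurs already in completion problems of rank two. There, a Tikhonov term restores convergence, but can require $\gamma$ to be doubly exponentially small in the mode size.

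**Key words.** sum-of-ranks minimization, log-det function, tree tensor networks, tensor completion, ill-posedness

## 1. Introduction

Let $[d]=\{1,\ldots,d\}$. For $X\in\mathbb R^{[n]^d}$ and $\emptyset\ne J\subsetneq[d]$, let $X^{[J]}$ be the matricization whose rows are indexed by the modes in $J$. Given a family $\mathcal K$ of such sets, a linear operator $\mathcal L:\mathbb R^{[n]^d}\to\mathbb R^\ell$ and $0\neq y\in\operatorname{image}(\mathcal L)$, the ASRM problem is to minimize
$$s(X):=\sum_{J\in\mathcal K}\operatorname{rank}(X^{[J]})\quad\text{subject to}\quad\mathcal L(X)=y.\tag{1.1}$$
The reweighted least squares methods of Krämer [9] are built on the function
$$F_\gamma(X):=\sum_{J\in\mathcal K}\sum_i\log\big(1+\sigma_i(X^{[J]})^2/\gamma\big),\qquad\gamma>0,\tag{1.2}$$
which equals his log-det function $f_\gamma^{\mathcal K}$ up to an additive constant. We write $X_\gamma$ for any global minimizer of the coercive function $F_\gamma$ on $\mathcal L^{-1}(y)$.

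By [9, Theorem 2.4], every *convergent* sequence of minimizers $X_\gamma$, $\gamma\searrow0$, tends to a solution of (1.1). One may hope that convergence is automatic if $y$ consists of exact measurements of a random low rank tensor which is the only solution of (1.1). We show that the answer depends on the tensor format.

### 1.1. Related results on rank surrogates and ill-posedness

Log-det reweighting for matrices is studied in [11, 8], where [8] also gives a diverging sequence of iterates. Lower bounds for the convex surrogate, the sum of nuclear norms, are due to Mu, Huang, Wright and Goldfarb [12].

Divergence caused by non-closed sets is well known. De Silva and Lim [4] analyze it for the canonical tensor rank. Tanner, Thompson and Vary [13], building on [10], exhibit special matrices for which robust PCA or low rank completion has no minimizer. A corresponding border completion rank is considered in [1].

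In our setting, the low rank varieties are closed, the data are exact and generic, and (1.1) has a unique solution. The mechanism is a difference between matrices and tensors pointed out in [9, Section 2]: the varieties of bounded rank are only partially nested. A variety with a smaller sum of ranks can have larger dimension. After measuring, its frontier can then contain almost all of the variety from which the data are drawn.

### 1.2. Contributions and organization

- Section 2 introduces the limit $\rho$ of $\min F_\gamma/\log(1/\gamma)$ and bounds it from below by comparing dimensions (Theorem 2.3).
- Section 3 contains the main result, Theorem 3.1. For large mode size, it matches this bound up to an additive $2$ in every tree format. The operator has only a bounded number of rows more than the degrees of freedom. Under an additional condition on the ranks, all but boundedly many rows can be Gaussian (Theorem 3.4).
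- Section 4 classifies the formats for uniform ranks. It gives the exact optimum for balanced binary trees, and a gap of order $\sqrt d$ for tensor trains of large rank.
- Section 5 treats completion of rank two tensors and the Tikhonov term. Appendix A contains a postponed proof.

All results concern global minimizers. The operators are constructed for the purpose, and the mode sizes are far larger than those in the experiments of [9].

### 1.3. Tree formats and reference solutions

Throughout, $\mathcal K$ is hierarchical and dimension separating as in [9, Section 5]. Its sets are pairwise nested or disjoint, and correspond to the edges of a tree $G=(V,E)$ with $[d]\subseteq V$. Removing $e\in E$ splits the modes into $J_e\in\mathcal K$ and its complement. The vertices outside $[d]$ are called *virtual* and have degree at least three. Let $E_v$ be the set of edges at $v$. Put $n_v=n$ for $v\in[d]$ and $n_v=1$ otherwise.

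For $r\in\mathbb N^E$, let $|r|=\sum_er_e$, and let $V_{\le r}$ be the set of tensors with $\operatorname{rank}(X^{[J_e]})\le r_e$ for all $e$. We use the following facts [9, Sections 2 and 5]; see also [7, 14].

The set $V_{\le r}$ is the image of the multilinear map $\tau_r$ that contracts a network $N=\{N_v\}_{v\in V}$ along $G$. The node $N_v$ has one index of size $r_e$ for each $e\in E_v$ and one of size $n_v$. The vector $r$ is *feasible*, meaning that some tensor has exactly these ranks, if and only if
$$r_e\le n_v\prod_{f\in E_v\setminus\{e\}}r_f\qquad\text{for all }v\in V,\ e\in E_v.\tag{1.3}$$
In that case, the tensors with exactly these ranks form a manifold, and
$$\dim V_{\le r}=n\,a(r)+\sum_{v\notin[d]}\prod_{e\in E_v}r_e-\sum_{e\in E}r_e^2,\tag{1.4}$$
where
$$a(r):=\sum_{\mu\in[d]}a_\mu(r),\qquad a_\mu(r):=\prod_{e\in E_\mu}r_e.$$

We call $r$ *admissible* if it is feasible for all large $n$, that is, if (1.3) holds at the virtual vertices. The decisive quantity will be
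$$s_+(r):=\min\{\,|r'|\;:\;r'\text{ admissible},\ a(r')>a(r)\,\}.\tag{1.5}$$

**Definition 1.1.** For feasible $r$, the *reference solution* is $X^\circ=\tau_r(N)$, where the entries of $N$ are independent and standard normal. An operator $\mathcal L$ is *recovering* if $X^\circ$ is almost surely the unique solution of (1.1) for $y=\mathcal L(X^\circ)$.

This is the random model of [9, Section 7.1]. Almost surely, $s(X^\circ)=|r|$.

## 2. Asymptotic value and global behavior

### 2.1. Bounded and diverging minimizers

**Definition 2.1.** With $\Sigma_k:=\{X: s(X)\le k\}$, let
$$s^*:=\min\{k: y\in\mathcal L(\Sigma_k)\},\qquad \underline s:=\min\{k:y\in\overline{\mathcal L(\Sigma_k)}\},\qquad\rho:=\lim_{\gamma\searrow0}\frac{F_\gamma(X_\gamma)}{\log(1/\gamma)}.$$

The limit exists because $\gamma\mapsto\exp F_\gamma(X_\gamma)$ is positive and semialgebraic, and hence asymptotic to a multiple of a power of $\gamma$. All norms below are Frobenius norms.

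**Lemma 2.2.**

1. *We have $\underline s\le\rho\le s^*$.*
2. *If $\underline s=s^*$, then $X_\gamma$ stays bounded as $\gamma\searrow0$, and each accumulation point solves (1.1).*
3. *If $\rho<s^*$, then $\|X_\gamma\|\to\infty$ for every choice of minimizers. The same holds for the minimizers of the relaxed function $\|\mathcal L(X)-y\|^2+c\gamma F_\gamma(X)$, $c>0$, of [9, Section 4.1].*
4. *Let $A,D>0$. If tensors $Y_t\in\Sigma_k$ satisfy $\|Y_t\|=O(t^{-A})$ and $\|\mathcal L(Y_t)-y\|=O(t^D)$ as $t\searrow0$, then $\rho\le k(1+A/D)$.*

*Proof.* Let $\sigma_{(1)}(X)\ge\sigma_{(2)}(X)\ge\ldots$ be the joint list of singular values of all $X^{[J]}$, $J\in\mathcal K$. Comparison with a solution of (1.1) gives
$$F_\gamma(X_\gamma)\le s^*\log(1/\gamma)+O(1).\tag{2.1}$$
For any sequences $Z_i\to Z$ and $\gamma_i\searrow0$, continuity of singular values gives
$$F_{\gamma_i}(Z_i)\ge s(Z)\log(1/\gamma_i)-O(1).\tag{2.2}$$

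(1) and (2). For $X\in\mathcal L^{-1}(y)$, let $q_J$ count the singular values of $X^{[J]}$ among the first $\underline s-1$ in the list. Let $P_J$ be the orthogonal projection, acting on the modes in $J$, onto the first $q_J$ left singular vectors. Apply all $P_J$ to $X$, larger sets first, as in the hierarchical SVD [7]. Projections applied after $P_J$ act within $J$ or within its complement, so they do not increase the rank at $J$. The result $X'$ therefore lies in $\Sigma_{\underline s-1}$, and
$$\|X-X'\|\le\sum_J\|X-P_JX\|\le C\sigma_{(\underline s)}(X)$$
with $C$ independent of $X$. As $y$ has positive distance from $\mathcal L(\Sigma_{\underline s-1})$, there is $c_0>0$ with $\sigma_{(\underline s)}\ge c_0$ on $\mathcal L^{-1}(y)$. On this set,
$$F_\gamma(X)\ge\underline s\log(1/\gamma)+2\log\sigma_{(1)}(X)+2(\underline s-1)\log c_0 .$$
Together with (2.1), this proves (1) and the boundedness in (2). By (2.1) and (2.2), accumulation points have sum of ranks at most $s^*$.

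(3). In either problem, the minimizers satisfy $F_\gamma\le(\rho+o(1))\log(1/\gamma)$, and their residuals tend to zero. An accumulation point $Z$ would lie in $\mathcal L^{-1}(y)$ and satisfy $s(Z)\le\rho<s^*$ by (2.2), which is impossible.

(4). Change $Y_t$ by $O(t^D)$ to an element of $\mathcal L^{-1}(y)$. All its singular values are $O(t^{-A})$, and all but $k$ are $O(t^D)$. For $\gamma=t^{2D}$, its value under $F_\gamma$ is thus at most $2k(A+D)\log(1/t)+O(1)$. ∎

### 2.2. Dimension as an obstruction to divergence

For feasible $r$, let
$$s_{\dim}(r):=\min\big(\{|r|\}\cup\{|r'|: r'\text{ feasible},\ \dim V_{\le r'}>\dim V_{\le r}\}\big).$$

**Theorem 2.3.** *If $\mathcal L$ is recovering, then almost surely $\rho\ge\underline s\ge s_{\dim}(r)$. In particular, $X_\gamma\to X^\circ$ almost surely if $s_{\dim}(r)=|r|$. For $n\ge n_0(\mathcal K,r)$,*
$$s_{\dim}(r)\ge\min\{|r|,\ s_+(r)-2\}.$$

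*Proof.* The tensors in $V_{\le r}$ that are the unique solution for their own measurements form a dense semialgebraic subset on which $\mathcal L$ is injective. Hence $\dim\mathcal L(V_{\le r})=\dim V_{\le r}$.

Almost surely $s^*=|r|$. If $\underline s<|r|$, then $y$ lies in the frontier
$$S=\overline{\mathcal L(V_{\le r'})}\setminus\mathcal L(V_{\le r'})$$
for one of the finitely many feasible $r'$ with $|r'|\le\underline s$. The frontier of a semialgebraic set has smaller dimension than the set, and Zariski closure preserves dimension [2, Section 2.8]. So if $\dim V_{\le r'}\le\dim V_{\le r}$, some polynomial vanishes on $S$ but not on all of $\mathcal L(V_{\le r})$. Its composition with $\mathcal L\circ\tau_r$ is a nonzero polynomial, and $y\in S$ has probability zero. With Lemma 2.2, this proves the first two claims.

Now let $|r'|<|r|$ and $\dim V_{\le r'}>\dim V_{\le r}$. For large $n$, (1.4) forces $a(r')\ge a(r)$. Take a leaf of maximal depth with respect to some root. If its neighbor is a mode, raise the rank between them by one. Otherwise, the neighbor is virtual and is adjacent to a second leaf, and we raise both leaf ranks by one. Admissibility is preserved and $a$ strictly increases. Hence $s_+(r)\le|r'|+2$. ∎

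## 3. Operators with almost surely diverging minimizers

For large $n$, and up to the additive constant $2$, dimension is the only obstruction.

**Theorem 3.1.** *Let $r$ be admissible and $\varepsilon>0$. There is $C=C(\mathcal K,r,\varepsilon)$ such that for each $n\ge C$ there is a recovering operator with $\ell\le\dim V_{\le r}+C$ for which, almost surely,*
$$\rho\le s_+(r)+\varepsilon.$$
*If $s_+(r)<|r|$ and $\varepsilon<1$, then almost surely $X^\circ$ is the unique solution of ASRM while $\|X_\gamma\|\to\infty$.*

In the latter case, the set $\mathcal X^*$ of asymptotic minimizers in [9, Definition 1.1] is almost surely empty.

The operator has two parts. A bounded number of measurements determines a small subtensor among all tensors in $\Sigma_{|r|}$, but can be matched to high order by a slowly diverging family with other ranks. The remaining measurements determine $X^\circ$ from that subtensor, and the diverging family has enough parameters to match them exactly.

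### 3.1. Extensions of a core

Fix $m\le n$. The *core* of $X$ is its restriction to $[m]^d$. For $\mu\in[d]$ and $i>m$, the *arm* $(\mu,i)$ is the restriction to the indices with $\alpha_\mu=i$ and all other components in $[m]$.

Let $N$ be a network for mode size $m$. The node $N_\mu$ consists of slices $N_\mu(i)\in\mathbb R^{a_\mu(r)}$, $i\in[m]$. Contracting all other nodes gives a linear map $\Gamma_\mu:\mathbb R^{a_\mu(r)}\to\mathbb R^{[m]^{d-1}}$. An *extension* of $N$ is a tensor obtained by appending arbitrary slices $N_\mu(i)$ for $m<i\le n$. It lies in $V_{\le r}$, has core $\tau_r(N)$, and has arms $\Gamma_\mu N_\mu(i)$.

The next lemma is a form of the usual uniqueness of minimal representations up to gauge (cf. [14]).

**Lemma 3.2.** *Suppose that $\tau_r(N)$ has ranks exactly $r$. Then every $\Gamma_\mu$ is injective, and every $X\in V_{\le r}$ with core $\tau_r(N)$ is an extension of $N$.*

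*Proof.* Contracting the two sides of an edge $e$ factors a matrix of rank $r_e$ through $\mathbb R^{r_e}$, so both factors have full rank. The map $\Gamma_\mu$ is a Kronecker product of such factors and is thus injective.

Let $X=\tau_r(\tilde N)$ and choose a root. The restriction of $\tilde N$ to mode indices in $[m]$ also represents the core. For each edge $e$, its factor on the side away from the root equals that of $N$ times an invertible matrix $G_e$. Absorbing $G_e^{-1}$ and $G_e$ into the two ends of $e$ leaves $X$ unchanged and makes these factors agree. Each restricted node is determined by the injective factors below it together with the factor above it, or with the core in case of the root. So the restricted nodes now equal those of $N$. ∎

### 3.2. Toeplitz constraints

Let $R,D\in\mathbb N$ and $I=[m]^d\times\{0,\ldots,D+R-1\}$. Let $\mathcal T$ be the linear space of pairs $(z,H)\in\mathbb R^{[m]^d}\times\mathbb R^{I\times\{0,\ldots,R\}}$ for which there are $c_{-R},\ldots,c_{D+R-1}\in\mathbb R^{[m]^d}$ with
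$$H_{(\beta,u),p}=c_{u-p}(\beta),\qquad c_0=z,\qquad c_k=0\ \text{ for }k\ge D.$$
The following triangularity argument is familiar from partial realization theory [6].

**Lemma 3.3.** *If $(z,H)\in\mathcal T$ and $z\ne0$, then $\operatorname{rank}H=R+1$. On the other hand, for any $z$, the matrix*
$$H_t(z):=\big(z(\beta)\,t^{u}\cdot t^{-p}\big)_{(\beta,u),p}$$
*has rank at most one, and $(z,H_t(z))$ has distance $O(t^D)$ from $\mathcal T$ as $t\searrow0$.*

*Proof.* Let $z(\beta)\ne0$, and let $k$ be maximal with $c_k(\beta)\ne0$. Then $0\le k<D$, and the rows $(\beta,k),\ldots,(\beta,k+R)$ form a triangular matrix with nonzero diagonal. For the second claim, take $c_k=t^kz$ for $k<D$. ∎

### 3.3. Proof of Theorem 3.1

Choose an admissible $r'$ with $|r'|=s_+(r)$ and $a(r')>a(r)$. After renumbering the modes, $a':=a_1(r')>a_1(r)$. Choose $m$ such that $r$ and $r'$ are feasible for mode size $m$. Fix a network $N'$ for this size whose tensor has ranks exactly $r'$, and denote its maps by $\Gamma'_\mu$. Put $R=2^{|r|+1}$ and choose $D\ge dR|r'|/\varepsilon$. None of these choices depends on $n$.

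*Step 1: measurements that determine the core.* Write indices as $(i,k,j)\in[n]\times[n]\times[n]^{d-2}$. Since $\Gamma'_1$ is injective, it has $a'$ linearly independent rows. Let $(k_b,j_b)\in[m]\times[m]^{d-2}$, $b\in[a']$, be their indices. Identify $I$ with a set of first-mode indices larger than $m$. Choose distinct second-mode indices $\kappa(p,b)>m$ for $0\le p\le R$ and $b\in[a']$. We call the indices just selected *reserved*. Define
$$\Pi(X)_{i,p}:=\sum_{b=1}^{a'}X\big(i,\kappa(p,b),j_b\big),\qquad i\in I,\quad 0\le p\le R.$$
Let $\mathcal L_0$ be an operator with at most $\operatorname{codim}\mathcal T$ rows and kernel
$$\{Z:(\operatorname{core}(Z),\Pi(Z))\in\mathcal T\}.$$

For any rank vector $q$ and $X\in V_{\le q}$,
$$\operatorname{rank}\Pi(X)\le\operatorname{rank}X^{[\{1\}]}\le a_1(q)\le2^{|q|}.\tag{3.1}$$
Suppose that $s(X)\le|r|$ and $\mathcal L_0(X)=\mathcal L_0(X^\circ)$. Then $\Pi(X-X^\circ)$ has rank at most $R$, so the cores of $X$ and $X^\circ$ agree by Lemma 3.3. Almost surely, the core of $X^\circ$ has ranks exactly $r$. The ranks of $X$ are then at least $r$, hence equal to $r$. Thus, almost surely,
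$$s(X)\le|r|,\quad \mathcal L_0(X)=\mathcal L_0(X^\circ)\quad\Longrightarrow\quad X\in V_{\le r},\quad \operatorname{core}(X)=\operatorname{core}(X^\circ).\tag{3.2}$$

*Step 2: a family that nearly matches $\mathcal L_0$.* Let $\xi\in\mathbb R^{I\times a'}$ and $\eta\in\mathbb R^{(R+1)\times a'}$ be arbitrary. We can prescribe the reserved slices of an extension $Y$ of $N'$ by
$$\big(\Gamma_1'N'_1(i)\big)(k_b,j_b)=\xi_{i,b},\qquad N_2'(\kappa(p,b))=\eta_{p,b}\,N_2'(k_b).$$
By multilinearity, $Y(i,\kappa(p,b),j_b)=\xi_{i,b}\eta_{p,b}$. Hence $\Pi(Y)=\xi\eta^T$, whatever the other appended slices are.

Let $z=\tau_{r'}(N')-\operatorname{core}(X^\circ)$. By (3.1), $\Pi(X^\circ)$ has rank at most $a'-1$. Appending the two factors of $H_t(z)$ to a fixed factorization of $\Pi(X^\circ)$ gives
$$\Pi(X^\circ)+H_t(z)=\xi_t\eta_t^T,\qquad\xi_t=O(1),\quad\eta_t=O(t^{-R}).$$
By Lemma 3.3, every extension $Y_t$ with the corresponding reserved slices satisfies
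$$\mathcal L_0(Y_t)-\mathcal L_0(X^\circ)=O(t^D).\tag{3.3}$$

*Step 3: measurements of the arms.* Let $N$ be a network as in Lemma 3.2. The collection of all arms of an extension of $N$ ranges over the space
$$W(N)=\bigoplus_{\mu\in[d]}\bigoplus_{i>m}\operatorname{image}\Gamma_\mu,\qquad\dim W(N)=(n-m)\,a(r)=:\ell_1.$$
Let $W'$ be the analogous sum for $N'$, taken over the indices that are not reserved. Its dimension is $(n-m)a(r')-O(1)$, which is at least $\ell_1$ for large $n$.

Choose a linear map $M$ from the space of all arms to $\mathbb R^{\ell_1}$ that is surjective on $W'$, and injective on $W(N)$ for one such $N$. A generic $M$ has both properties. The determinant of $M\circ\bigoplus_{\mu,i}\Gamma_\mu$ is then a nonzero polynomial in $N$, so $M$ is injective on $W(N)$ for almost every $N$. Define
$$\mathcal L(X):=\big(\mathcal L_0(X),\ M(\operatorname{arms}(X))\big).$$
By (1.4), this operator has at most $\dim V_{\le r}+O(1)$ rows.

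*Step 4: conclusion.* Suppose that $s(X)\le|r|$ and $\mathcal L(X)=\mathcal L(X^\circ)$. By (3.2) and Lemma 3.2, both tensors extend the restriction $N$ of the reference network. Since $M$ is injective on $W(N)$, their arms agree. Since the $\Gamma_\mu$ are injective, their slices agree. So $X=X^\circ$, and $\mathcal L$ is recovering.

Using a fixed right inverse of $M|_{W'}$, choose the remaining slices of $Y_t$ such that $M(\operatorname{arms}(Y_t))=M(\operatorname{arms}(X^\circ))$. All slices are then $O(t^{-R})$, so $\|Y_t\|=O(t^{-dR})$. Now (3.3) and Lemma 2.2(4) give
$$\rho\le|r'|(1+dR/D)\le s_+(r)+\varepsilon.$$
The last claim of the theorem is Lemma 2.2(3). ∎

### 3.4. Gaussian measurements

A *Gaussian operator* has independent standard normal entries and is independent of $X^\circ$.

**Theorem 3.4.** *Let $r,r'$ be admissible with $a_\mu(r')>a(r)$ for some mode $\mu$, and let $\varepsilon>0$. There is $C$ such that for each $n\ge C$ there is an operator $\mathcal L_0$ with at most $C$ rows and the following property. If $\mathcal G$ is Gaussian with $\ell_1$ rows, where*
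$$\dim V_{\le r}<\ell_1\le n\,a_\mu(r')-C,$$
*then almost surely $(\mathcal L_0,\mathcal G)$ is recovering and $\rho\le|r'|+\varepsilon$.*

*Proof.* Take $\mu=1$ and repeat Steps 1 and 2 with this $r'$. By [3, Theorem 1.1], a generic operator with more than $\dim V_{\le r}$ rows identifies a generic point within $V_{\le r}$. With (3.2), this shows that $(\mathcal L_0,\mathcal G)$ is almost surely recovering.

Fix $X^\circ$. Let $Y_t^0=O(t^{-R})$ be the extension from Step 2 whose other appended slices are zero. Varying the unreserved appended slices of the first mode sweeps out an affine space $Y_t^0+W_t\subseteq V_{\le r'}$ of dimension $(n-m-|I|)a'\ge\ell_1$.

The subspace $W_t$ depends semialgebraically on $t$, so it converges in the Grassmannian to some $W_0$ as $t\searrow0$. Since $W_0$ does not depend on $\mathcal G$, the latter is almost surely surjective on $W_0$. It then has uniformly bounded right inverses on $W_t$ for small $t$. Hence there is $Y_t\in Y_t^0+W_t$ with $\mathcal G(Y_t)=\mathcal G(X^\circ)$ and $\|Y_t\|=O(t^{-R})$. We conclude by (3.3), Lemma 2.2(4) and Fubini's theorem. ∎

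**Remark 3.5.** The additional rows are needed. For a purely Gaussian $\mathcal L$, Sard's theorem shows that $0$ is almost surely a regular value of $\mathcal L$ on each manifold of fixed nonzero ranks. If $\ker\mathcal L$ meets $\Sigma_k\setminus\{0\}$, the cone $\mathcal L(\Sigma_k)$ therefore contains a neighborhood of $0$ and equals $\mathbb R^\ell$. Otherwise, $\mathcal L$ is proper on the closed cone $\Sigma_k$. In both cases the image is closed, so $\underline s=s^*$ for all $y$.

## 4. Uniform ranks

In this section, $r_e=\bar r$ for all edges. A *star* is a tree in which one vertex lies on every edge. Stars include the matrix format, the Tucker format and tensor trains of order three.

### 4.1. Classification of formats

**Theorem 4.1.**

1. *If $G$ is a star and $\bar r\le n$, then $X_\gamma\to X^\circ$ almost surely for every recovering operator.*
2. *If $G$ is not a star, then for all $\bar r\ge\bar r_0(\mathcal K)$ and $n\ge n_0(\mathcal K,\bar r)$, there is a recovering operator for which $\|X_\gamma\|\to\infty$ almost surely.*

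*Proof.* (1). Let $c$ be the center and $k=|E|$. If a feasible $r'$ has mean $x$, then the inequalities between the geometric, arithmetic and quadratic means give
$$\dim V_{\le r'}=n_c\prod_er'_e+\sum_er'_e(n-r'_e)\le n_cx^k+kx(n-x),$$
with equality for uniform ranks. The derivative of the right side is $k(n_cx^{k-1}+n-2x)$. It is nonnegative on $[1,n]$, where for $k=1$ we use $n_c=n$. Thus $s_{\dim}(r)=|r|$, and Theorem 2.3 applies.

(2). Let $\Delta$ be the largest degree of a mode in $G$, and let $S$ be the set of modes of that degree. Put
$$P(x)=\sum_{\mu\in S}\prod_{e\in E_\mu}x_e,\qquad x\in\mathbb R_{>0}^E.$$
We claim that $P(x)>P(\mathbf 1)$ for some $x$ with $\sum_ex_e=|E|$. This is clear unless all partial derivatives of $P$ at $\mathbf 1$ agree, so assume that they do.

The derivative in $x_e$ is the number of ends of $e$ in $S$, so the common value is positive. Since $G$ is not a star, some edge contains no leaf, which forces $\Delta\ge2$. An edge at a leaf now shows that the common value is $1$. The sets $E_\mu$, $\mu\in S$, therefore partition $E$, and there are at least two of them. Put $x_e=3/2$ on one, $x_e=1/2$ on another, and $x_e=1$ elsewhere. Strict convexity of $t\mapsto t^\Delta$ proves the claim.

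Shrink $x$ slightly, so that $\sum_ex_e<|E|$ and still $P(x)>P(\mathbf 1)$. Let $r'_e=\lceil\bar rx_e\rceil$. For large $\bar r$, this vector is admissible because virtual vertices have degree at least three. Moreover, $|r'|<|r|$ and
$$a(r')-a(r)=\bar r^\Delta\big(P(x)-P(\mathbf 1)\big)+O(\bar r^{\Delta-1})>0.$$
So $s_+(r)<|r|$, and Theorem 3.1 applies. ∎

### 4.2. Tensor trains and balanced binary trees

Let $\rho_n$ be the infimum of all $x$ such that some recovering operator for mode size $n$ has $\rho\le x$ almost surely. Theorems 2.3 and 3.1 give
$$\min\{|r|,s_+(r)-2\}\le\liminf_{n\to\infty}\rho_n\le\limsup_{n\to\infty}\rho_n\le\min\{|r|,s_+(r)\}.\tag{4.1}$$

**Corollary 4.2.** *For tensor trains, $\mathcal K=\{[1],\ldots,[d-1]\}$ with $d\ge3$, the bounds (4.1) hold with*
$$|r|=(d-1)\bar r,\qquad s_+(r)=d-5+\Big\lceil2\sqrt{(d-2)(\bar r^2-1)+2\bar r+3}\,\Big\rceil.$$

*Proof.* All rank vectors are admissible. Write $r'_\mu=1+x_\mu$ and $x=\sum_\mu x_\mu=|r'|-(d-1)$. Splitting the $x_\mu$ by the parity of $\mu$ gives
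$$a(r')=d+2x+\sum_\mu x_\mu x_{\mu+1}\le d+2x+\lfloor x^2/4\rfloor=d-4+\lfloor(x+4)^2/4\rfloor.$$
Equality holds if $x$ is split as evenly as possible between two adjacent edges. It remains to compare with $a(r)=(d-2)\bar r^2+2\bar r$. ∎

The largest possible ratio between the sum of ranks and the log-det value thus tends to $(d-1)/(2\sqrt{d-2})$ as first $n$ and then $\bar r$ tend to infinity.

Theorem 3.4 also applies. Give two adjacent edges the rank $\lfloor((d-1)(\bar r-1)+1)/2\rfloor$ and all others rank one, so that $|r'|<|r|$. For $\bar r\ge2$, large $d$ and large $n$, divergence then persists when the number of Gaussian rows exceeds $\dim V_{\le r}$ by a factor of order $d$.

For $d$ a power of two, the *balanced binary family* consists of all dyadic intervals in $[d]$, except $[d]$ and its second half. It has $d$ singletons and $d-3$ further sets, which we call *inner*. Each inner set is a union of *pairs* $\{2\nu-1,2\nu\}$.

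**Corollary 4.3.** *For the balanced binary family with $d\ge4$ and $\bar r\ge2$,*
$$\lim_{n\to\infty}\rho_n=\min\{(2d-3)\bar r,\ d\bar r+d-1\}.$$
*For large $n$, a recovering operator with almost surely diverging minimizers exists if $(d-3)(\bar r-1)>2$. Otherwise, for large $n$, every recovering operator has $X_\gamma\to X^\circ$ almost surely.*

*Proof.* Give modes $1$ and $2$ rank $\bar r+1$, the other modes rank $\bar r$, and the inner sets rank one. This shows $s_+(r)\le d\bar r+d-1$.

By Theorems 2.3 and 3.1, it remains to show that $\dim V_{\le r'}\le\dim V_{\le r}$ for large $n$ whenever $|r'|\le d\bar r+d-2$. By (1.4), we may assume $a(r')\ge d\bar r$. Let $b$ be the sum of $r'_e-1$ over the inner sets, so that $a(r')+b\le d\bar r+1$. If $b=0$, then (1.3) forces equal ranks within each pair, so $a(r')$ is even. In every case, therefore, $a(r')=d\bar r$ and $b\le1$.

Consider $\dim V_{\le r'}-nd\bar r$ in (1.4). A pair with leaf ranks $u,v$ and adjacent inner rank $w\le2$ contributes $uvw-u^2-v^2\le0$. The other $d/2-2$ virtual vertices contribute at most $1+b$ each, and the inner edges contribute $-(d-3)-3b$.

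For $b=1$, the total is at most $-4$. For $b=0$, the pairs contribute at most $-d\bar r^2/2$, and the total is again at most $-4$. On the other hand,
$$\dim V_{\le r}-nd\bar r=(d-2)\bar r^3-(2d-3)\bar r^2\ge-4.\qquad∎$$

## 5. Tensor completion

In this section, $\mathcal K$ is the balanced binary family with $d\ge16$, and $\bar r=2$. Thus $|r|=4d-6$ and $\dim V_{\le r}=2dn-4$. The operator will only sample entries.

### 5.1. A zero pattern in place of the Toeplitz constraints

A *pattern* assigns to each column $c$ of a matrix a set $S_c$ of rows and a *pivot* row $i_c\notin S_c$. A matrix *fits* the pattern if each column $c$ vanishes on $S_c$ and is nonzero at $i_c$.

**Lemma 5.1.** *For $q\ge2$ and $h\ge1$, there is a pattern with $q(3h+6)$ rows and $q(6h+7)$ columns such that:*

1. *Every fitting matrix has rank at least $4q$.*
2. *For $0<t\le1$, there is a matrix $Q_t$ of rank at most $3q$, with entries bounded by $1/t$, such that $Q_t(i_c,c)=1$ and $|Q_t(i,c)|\le t^{2^h-1}$ for $i\in S_c$.*
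3. *There are two rows each of which is the pivot of at least two columns.*

*Proof.* See Appendix A. ∎

### 5.2. The sampling operator

**Theorem 5.2.** *Let $h\ge1$, $q=d/8$ and $n\ge2+2^{d-2}q(6h+7)$. There is a recovering sampling operator with at most $2dn+C(d,h)$ samples for which, almost surely,*
$$\rho\le\Big(\frac{15d}{4}-3\Big)\Big(1+\frac1{2^h-1}\Big).$$
*For large $h$, this is less than $4d-6$, so $\|X_\gamma\|\to\infty$ almost surely.*

*Proof.* Almost surely, all entries of $X^\circ$ and all $2\times2$ minors of its matricizations are nonzero. Indeed, these are polynomial conditions, and they hold for the tensor $X_\alpha=1+2^{\sum_\mu\alpha_\mu n^\mu}$ in $V_{\le r}$. In particular, a nonzero vector in the column space $U_\mu$ of $(X^\circ)^{[\{\mu\}]}$ has at most one zero entry.

*The samples.* Write indices as $(i,k,j)$ as before, and let $\mathbf 1$ denote an index consisting of ones. Let $M_\nu\in\mathbb R^{n\times n}$ be the slice of $X^\circ$ in which all indices outside the $\nu$-th pair equal $1$. Identify the rows of the pattern with first-mode indices larger than $2$. For each column $c$ and each $j\in[2]^{d-2}\setminus\{\mathbf 1\}$, reserve a separate second-mode index $k(c,j)>2$. We sample

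- the first two rows and the first two columns of every $M_\nu$;
- the entries $(i,k(c,j),\mathbf 1)$ for $i\in S_c$;
- the entries $(i_c,k(c,j),j)$.

*Uniqueness.* Let $X$ agree with $X^\circ$ on the samples, let $s(X)\le4d-6$, and put $Z=X-X^\circ$. By the first group of samples, the column space of $X^{[\{\mu\}]}$ contains $U_\mu$.

Suppose that $X^{[J]}$ has rank one for an inner set $J$. Passing to the complement if necessary, assume $1,2\in J$. Let $j$ equal $\mathbf 1$ except for an entry $2$ in one mode outside $J$. Then
$$X(i,k,\mathbf 1)\,X(1,1,j)=X(i,k,j)\,X(1,1,\mathbf 1).$$
For $(i,k)=(i_c,k(c,j))$, the last three entries are sampled, and the same identity fails for $X^\circ$. Hence $H:=Z(\cdot,\cdot,\mathbf 1)$ is nonzero at these positions.

With the second group of samples, a submatrix of $H$ fits the pattern, so $\operatorname{rank}H\ge4q$. As $H$ vanishes on the first two rows and columns, a Schur complement gives $\operatorname{rank}(M_1+H)=2+\operatorname{rank}H$. This bounds the ranks of $X$ in modes $1$ and $2$ from below. Therefore
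$$s(X)\ge2d+8q+(d-3)=4d-3,$$
a contradiction.

All ranks of $X$ are thus at least two, hence equal to two, and $Z\in U_1\otimes\cdots\otimes U_d$. For each $j\in[2]^{d-2}$, the slice $Z(\cdot,\cdot,j)$ has two rows with two zeros each. This follows from the first group of samples if $j=\mathbf 1$, and from Lemma 5.1(3) otherwise. These two rows vanish, and then so does every column of the slice. Since restriction to $[2]$ is injective on each $U_\mu$, we obtain $Z=0$.

*The diverging family.* Put $x_0=X^\circ(1,1,\mathbf 1)$ and $w=\bigotimes_{\nu\ge2}(M_\nu/x_0)$. Then $w(\mathbf 1)=1$, and $w$ has no zero entry. Let column $k=k(c,j)$ of $H_t\in\mathbb R^{n\times n}$ be
$$\Big(\frac{X^\circ(i_c,k,j)}{w(j)}-M_1(i_c,k)\Big)\,Q_t(\cdot,c)$$
on the rows of the pattern, and let all other entries be zero. Define $Y_t=(M_1+H_t)\otimes w$.

This tensor matches the first and third groups of samples exactly, and the second up to $O(t^{2^h-1})$. Its norm is $O(1/t)$. Its inner ranks are one, and $\operatorname{rank}H_t\le3q$, so
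$$s(Y_t)\le2d+6q+(d-3)=15d/4-3.$$
Lemma 2.2(4) and (3) complete the proof. ∎

### 5.3. A Tikhonov term and the required decline of $\gamma$

Consider $F_\gamma(X)+\lambda\|X\|^2$ on $\mathcal L^{-1}(y)$ for fixed $\lambda>0$. For any $\mathcal K$, $\mathcal L$ and $y$, its minimizers stay bounded as $\gamma\searrow0$ and accumulate only at solutions of (1.1).

Indeed, $1/\sigma_{(s^*)}$ is continuous and semialgebraic on the closed set $\mathcal L^{-1}(y)$, so it grows at most polynomially [2, Proposition 2.6.2]. The objective is therefore at least
$$s^*\log(1/\gamma)+\lambda\|X\|^2-C\log(2+\|X\|),$$
and the argument for Lemma 2.2(2) applies. This convergence can set in very late.

**Corollary 5.3.** *Fix $d$ and $\lambda>0$. There is $c>0$ such that, for all large $n$, there is a recovering sampling operator with the following property. Let $\sigma$ be the smallest nonzero singular value of the $(X^\circ)^{[J]}$, $J\in\mathcal K$, and let*
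$$\gamma=2^{-2^{\lfloor cn\rfloor}}.$$
*With probability tending to one as $n\to\infty$, no minimizer of $F_\gamma+\lambda\|\cdot\|^2$ on $\mathcal L^{-1}(y)$ lies within distance $\sigma/2$ of $X^\circ$.*

*Proof.* For small $c=c(d)$, we may take $h=\lfloor cn\rfloor$ in Theorem 5.2. The distribution of $X^\circ|_{[2]^d}$ does not depend on $n$, and singular values do not increase under restriction. So with probability tending to one, the numbers $1/\sigma$, $1/|x_0|$ and $1/|w(j)|$, $j\in[2]^{d-2}$, are at most $n$, as are the absolute values of all entries of the reference network.

On this event, $\|Y_{1/2}\|\le n^C$ with $C=C(d)$. Overwriting the sampled entries of $Y_{1/2}$ by those of $X^\circ$ changes it by at most $n^C2^{-2^h}\le\sqrt\gamma$. Since $15d/4-3\le|r|-1$, the resulting element of $\mathcal L^{-1}(y)$ has objective value at most
$$(|r|-1)\log(1/\gamma)+O(n^{2C}).$$
Within distance $\sigma/2$ of $X^\circ$, the objective is at least $|r|\log(1/\gamma)-O(\log n)$. As $\log(1/\gamma)=2^h\log2$ grows exponentially in $n$, the first value is smaller. ∎

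A geometric decline of $\gamma$ with fixed starting value and rate needs exponentially many steps in $n$ to reach this value.

## 6. Conclusions and outlook

The convergence assumption in the global theory of log-det sum-of-ranks minimization is essential even for random, uniquely recoverable tensors. For uniform ranks and mode sizes, it can be removed in this setting exactly when the tree is a star. For large mode size, the worst loss in the asymptotic value is determined, up to an additive $2$, by the least sum of ranks of a variety of larger dimension.

We have closed this additive gap for balanced binary trees of uniform rank, but not in general. It also remains open whether sampling operators attain the optimum in (4.1), and whether divergence occurs with non-negligible probability under uniformly random sampling.

## Appendix A. Proof of Lemma 5.1

The pattern encodes repeated squaring by incidences of points and lines. This classical device, based on von Staudt's constructions, is used for doubly exponential bounds in [5].

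We first describe one block. Its $3h+6$ rows are
$$e_1,e_2,e_3,\qquad A_*,A_0,\ldots,A_{h-1},\qquad B_0,\ldots,B_h,\qquad C_*,C_0,\ldots,C_{h-1}.$$
There is one column for each zero set below and each of its pivots, which gives $6h+7$ columns.

| zero set | pivots |
|---|---|
| $e_2,e_3$ and all $B$ | $e_1$ and all $C$ |
| $e_1,e_3,B_h$ and all $A$ | $e_2$ and $B_0$ |
| $e_1,e_2$ and all $C$ | $e_3$, all $A$ and all $B$ |
| each of $\{A_i,C_*,B_i\}$, $\{A_*,C_i,B_i\}$, $\{A_i,C_i,B_{i+1}\}$, for $0\le i<h$ | $e_2$ |

Suppose that a fitting matrix has rank at most three. Represent its rows by vectors in $\mathbb R^3$ and its columns by linear functionals. The first pivots of the first three lines give an invertible diagonal submatrix, so we may take $e_1,e_2,e_3$ to be the standard basis. The functionals in these three lines are then nonzero multiples of the three coordinates. After rescaling the rows,
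$$A_\bullet=(a_\bullet,0,1),\qquad B_\bullet=(0,b_\bullet,1),\qquad C_\bullet=(1,-c_\bullet,0),\tag{A.1}$$
with $b_0\ne0$ and $b_h=0$.

Each triple in the last line lies in the kernel of a nonzero functional, so its determinant $\pm(ac-b)$ vanishes. Hence
$$b_i=a_ic_*=a_*c_i,\qquad b_{i+1}=a_ic_i.$$
Thus $b_i\ne0$ implies $b_{i+1}\ne0$, which contradicts $b_h=0$. Every fitting block has rank at least four.

For the approximation, use the vectors (A.1) with $a_*=c_*=1$ and $a_i=b_i=c_i=t^{2^i}$. In the first three lines, use the coordinate functionals, dividing by $t$ in the column of the second line with pivot $B_0$. For a triple with parameters $a,b,c$, use the functional $(c,1,-b)$.

All pivot entries equal one, and all entries are bounded by $1/t$. The only prescribed zeros that fail are those of the row $B_h$ in the second line, where the entries are at most $t^{2^h-1}$.

Finally, take $q$ copies of the block, and add to each zero set all rows of the other copies. Fitting matrices are block diagonal, which proves (1). The block diagonal approximation proves (2). The rows $e_2$ of two different copies prove (3). ∎

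## References

1. M. Bläser, C. Ikenmeyer, G. Jindal and V. Lysikov, *Generalized matrix completion and algebraic natural proofs*, Proc. STOC, 2018.
2. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
3. P. Breiding, F. Gesmundo, M. Michałek and N. Vannieuwenhoven, *Algebraic compressed sensing*, arXiv:2108.13208.
4. V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl. 30 (2008).
5. J. E. Goodman, R. Pollack and B. Sturmfels, *The intrinsic spread of a configuration in $\mathbb R^d$*, J. Amer. Math. Soc. 3 (1990).
6. W. B. Gragg and A. Lindquist, *On the partial realization problem*, Linear Algebra Appl. 50 (1983).
7. L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl. 31 (2010).
8. S. Krämer, *Asymptotic log-det rank minimization via (alternating) iteratively reweighted least squares*, arXiv:2106.14644.
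9. S. Krämer, *Asymptotic log-det sum-of-ranks minimization via tensor (alternating) iteratively reweighted least squares*, arXiv:2106.15201.
10. A. Kumar, S. V. Lokam, V. M. Patankar and J. Sarma, *Using elimination theory to construct rigid matrices*, Comput. Complexity 23 (2014).
11. K. Mohan and M. Fazel, *Iterative reweighted algorithms for matrix rank minimization*, J. Mach. Learn. Res. 13 (2012).
12. C. Mu, B. Huang, J. Wright and D. Goldfarb, *Square deal: lower bounds and improved relaxations for tensor recovery*, arXiv:1307.5870.
13. J. Tanner, A. Thompson and S. Vary, *Matrix rigidity and the ill-posedness of robust PCA and matrix completion*, arXiv:1811.05919.
14. A. Uschmajew and B. Vandereycken, *The geometry of algorithms using hierarchical tensors*, Linear Algebra Appl. 439 (2013).
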